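# Optimal Boosting of Unlabeled Margins in Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *weak domain adaptation learner* has a small edge on any reweighting of the labeled source sample, and is confident on all but a fraction $\eta$ of any reweighting of the unlabeled target sample. This assumption is known to drive a pseudo-margin loss to zero. We ask what it implies for the actual target margin $|f(x)|$ of a vote $f$, and answer with a boosting algorithm and lower bounds that hold for all votes.

For hypotheses with outputs in $\{-1,0,1\}$ and fixed source parameters, the optimal proportion of target points with margin below $\rho$ has order $\rho^{\kappa}$, where $\kappa=\max\{1,\log_2(1/\eta)\}$. The optimal margin on all $m$ target points is $m^{-1/\kappa}$ up to logarithmic factors. With $b$ bits of confidence, $\log_2(1/\eta)$ is divided by $b$. For real-valued and sign-valued hypotheses, the optimal margins are $\Theta(\theta/m)$ and $\Theta(\theta^2/\ln l)$, where $\theta$ is the edge and $l$ the source sample size.

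The main tool is a sharp inequality. If $w_1,\dots,w_N$ have $K$ distinct subset sums and $p\ge1$, then a random signed sum that omits each term with probability $2^{-p}$ vanishes with probability at least $K^{-p}$.

**Keywords:** Boosting; Domain Adaptation; Margins; Littlewood–Offord Inequalities

## 1. Introduction

In supervised learning, a weak learner with edge $\theta$ can be boosted into a vote with margin of order $\theta$ on every training example (Schapire et al. 1998). In unsupervised domain adaptation (DA), the target examples carry no labels. A common substitute for the margin is then the unsigned quantity $|f(x)|$, which is large when the decision boundary avoids the target data.

Habrard et al. (2016) introduced a weak learning assumption for this quantity. A *weak DA learner* must beat random guessing on the source and have a large absolute output on most of the target weight. Their algorithm SLDAB then reduces a target loss exponentially fast. That loss, however, is built from the absolute values of the individual hypotheses, so it does not see cancellations between them.

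In this paper, we ask the corresponding weak-to-strong question: *how large a target margin does a weak DA learner guarantee for a vote that fits the source?* Let $l$ and $m$ be the source and target sample sizes, and let $\eta$ be the target weight on which a weak hypothesis may lack confidence. Put $\delta=\theta^2/\ln l$. The worst-case answer depends on the values that the hypotheses can take.

| Outputs | Proportion of target margins below $\rho$ | Margin on all target points |
|---|---|---|
| signs | $0$ for $\rho\le c\delta$; $\ \Theta(\rho/\theta)$ for $C\delta\le\rho\le\theta$ | $\Theta(\delta)$ |
| a sign and $b$ bits ($\theta,l$ fixed) | $\Theta(\rho^\kappa)$, $\ \kappa=\max\{1,\frac1b\log_2\frac1\eta\}$ | $m^{-1/\kappa}$ up to logarithms |
| real numbers | $\Theta(\rho/\theta)$ | $\Theta(\theta/m)$ |

Section 6 gives the exact parameter ranges. The case $b=1$ is that of classifiers which may abstain. There, the constant $1/2$ in the definition of Habrard et al. turns out to be a threshold. At $\eta=1/2$ the margin is essentially $1/m$, which is available as soon as each target point has one confident hypothesis. Every smaller $\eta$ gives a polynomial improvement.

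The paper is organized as follows. Section 2 reviews related work, Section 3 gives the intuition and Section 4 the definitions. The algorithm is presented in Section 5, and its guarantees and the lower bounds are proved in Section 6. Section 7 treats the divergence term of SLDAB, Section 8 discusses generalization, and Section 9 concludes.

## 2. Related Work

### 2.1. Margins of Unlabeled Examples

Transductive SVMs (Joachims 1999) and semi-supervised boosting (Bennett et al. 2002) optimize unsigned margins, and the transductive bound of Amini et al. (2008) is stated in terms of their distribution. We know of no earlier determination of the unsigned margins that a weak learning assumption guarantees.

Three lines of work come closest.

- The plank theorem of Ball (1991) states that, for $m$ unit functionals $\varphi_i$ on a finite-dimensional normed space and any reals $t_i$, some $u$ in the unit ball has $|\varphi_i(u)-t_i|\ge1/m$ for all $i$. Applied to a perturbation of a source vote, it gives a target margin of order $\theta/m$.
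- Larsen & Ritzert (2022) show, on the way to a generalization bound, that a subsampled vote of signs is unlikely to be near zero at a given point.
- Klein & Young (1999) and Grønlund et al. (2019) bound from below the number of hypotheses needed to preserve a labeled margin. A short majority is one way to obtain an unsigned margin, but these bounds do not exclude other ways. Our Theorem 8 does, starting from a random source sample in the spirit of Klein and Young.

### 2.2. Random Signed Sums

Littlewood–Offord theory mostly seeks upper bounds on the concentration of signed sums, including sums with randomly omitted terms (Tao & Vu 2010). We need a lower bound, of a different kind from those for unit vectors studied by He et al. (2024).

For $p=1$, our bound $K^{-p}$ is the Cauchy–Schwarz inequality. For general $p$, reverse hypercontractivity (Borell 1982) gives only $K^{-(2^p-1)}$. The sumset inequality of Woodall (1977) and Hajela & Seymour (1985) gives the case $p=\log_23$. The reverse Young inequality of Beltran et al. (2025), inserted in our argument, gives $1<p<\log_23$.

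Our Lemma 3 is a weighted relative of their inequality, proved by the same standard induction on the dimension. The weights let it cover $1\le p<2$, from which we deduce every $p\ge1$.

## 3. Intuition behind the Rates

Two confident hypotheses that disagree at $x$ produce an unconfident vote. Without a label, the weak learner cannot be asked to agree with the current vote. The booster must therefore prevent cancellation through its choice of coefficients.

Suppose the outputs lie in $\{-1,0,1\}$. A sum of hypotheses is integer-valued, so the only difficulty comes from ties. We can call the learner on the tied points and add the answer with coefficient $1/2$, then repeat with $1/4$, and so on. This is the usual linear representation of a decision list (Rivest 1987). After $k$ steps the margin is about $\rho=2^{-k}$, and a proportion $\eta^k=\rho^{\log_2(1/\eta)}$ of the ties remains.

This procedure looks wasteful, since it halves the margin at every step. Our main result is that no choice of coefficients has a better exponent. On a target where the hypotheses abstain and choose their signs independently, every linear combination is near zero about that often.

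## 4. Definitions and Notations

Let $S$ contain $l\ge2$ labeled examples $(x,y)$ with $y=\pm1$, and let $T$ contain $m$ unlabeled examples. Repetitions are allowed. Let $\mathcal H$ be a class of functions with values in $[-1,1]$.

A *vote* is a finite combination $f=\sum_jw_jh_j$ with $h_j\in\mathcal H$ and $\sum_j|w_j|\le1$. It is *consistent* if $yf(x)>0$ on $S$. Its proportion of target margin violations is
$$L_T(f,\rho)=\tfrac1m\,\#\{x\in T:\ |f(x)|<\rho\}.$$

**Definition 1 (Weak DA learner).** Let $\theta\in(0,1]$ and $\gamma,\eta\in(0,1)$. A $(\theta,\gamma,\eta)$-*weak DA learner* receives any distributions $D^S$ on $S$ and $D^T$ on $T$, and returns $h\in\mathcal H$ such that

1. $\mathbb E_{D^S}[y\,h(x)]\ge\theta$;
2. $D^T\{x:|h(x)|\le\gamma\}\le\eta$.

This is a quantitative form of Definition 1 of Habrard et al. (2016). Condition 1 is the usual edge condition for confidence-rated hypotheses (Schapire & Singer 1999). On the target, Habrard et al. require
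$$D^T\{|h|\le\gamma+\lambda g\}<\frac{\gamma}{\gamma+\max(\gamma,\lambda g)},\tag{1}$$
where $g\ge0$ is a divergence induced by $h$ and $\lambda\in[0,1]$. This implies Condition 2 with $\eta=1/2$, and with $\eta=1/(1+a)$ if $\lambda g\ge a\gamma$ in every round. Section 7 shows that our main lower bound also holds under (1) itself.

**Definition 2 (Output types).** The class $\mathcal H$ is *sign-valued* if its outputs are $\pm1$. It is *$b$-bit* if its outputs are integer multiples of $1/q$, where $q=2^b-1$.

Throughout,
$$\delta=\frac{\theta^2}{\ln l},\qquad \kappa=\max\Big\{1,\frac{\log_2(1/\eta)}{b}\Big\}.$$

## 5. The Tie-Breaking Boosting Algorithm

Algorithm 1 first fits the source with equal coefficients. It then shifts the target scores at random, and finally breaks the remaining ties. In each call to the learner, the unspecified distribution is arbitrary.

> **Algorithm 1.** *Input:* $S$, $T$, a $(\theta,\gamma,\eta)$-weak DA learner, a margin $\rho>0$.
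>
> Let $n$ be the least odd integer with $n\ge16/\delta$.
>
> **Phase 1.** Start from $G=0$. Repeat $n$ times: call the learner with $D^S\propto e^{-\theta yG(x)}$ and add its answer to $G$. If $\mathcal H$ is sign-valued and $\rho\le1/(2n)$, return $G/(2n)$.
>
> **Phase 2.** Let $T_0=T$. For $i=1,2,\dots$, while $T_{i-1}\ne\emptyset$:
> - obtain $u_i$ from the uniform distribution on $T_{i-1}$;
> - set $T_i=\{x\in T_{i-1}:|u_i(x)|\le\gamma\}$;
> - draw $a_i$ independently and uniformly from $[0,A_i]$, where $A_i=\frac{n\theta}{16}(1-\sqrt\eta)\,\eta^{(i-1)/2}$.
>
> If $\mathcal H$ is $b$-bit, $\kappa>1$ and $\rho\le1/(2qn)$, go to Phase 3. Otherwise return $(G+\sum_ia_iu_i)/(2n)$.
>
> **Phase 3.** Let $F_0=G+\sum_i\lfloor a_i\rfloor u_i$ and $U_0=\{x\in T:F_0(x)=0\}$. Let $k\ge0$ be the largest integer with $2^{-bk}\ge2qn\rho$. For $i=1,\dots,k$, while $U_{i-1}\neq\emptyset$:
> - obtain $h_i$ from the uniform distribution on $U_{i-1}$;
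> - set $U_i=\{x\in U_{i-1}:h_i(x)=0\}$.
>
> Return $(F_0+\sum_i2^{-bi}h_i)/(2n)$.

All coefficients are nonnegative. The lower bounds below allow coefficients of either sign.

## 6. Theoretical Analysis

We first analyze the algorithm. We then prove the inequality on signed sums, and finally the three lower bounds.

### 6.1. Upper Bound on the Margin Violations

**Theorem 1.** *Algorithm 1 makes $O(1/\delta+\ln m)$ calls and returns a vote $f$ with $yf(x)\ge\theta/8$ on $S$. Moreover:*

1. *for any class, $\mathbb E\,L_T(f,\rho)\le C\rho/\theta$;*
2. *for a sign-valued class, $L_T(f,\rho)=0$ if $\rho\le\delta/38$;*
3. *for a $b$-bit class, $\mathbb E\,L_T(f,\rho)\le C\,\dfrac\rho\theta\,\min\{1,\rho/\delta\}^{\kappa-1}$.*

*The constants depend only on $\gamma$, $\eta$ and $b$.*

*Proof.* Since $\delta\le1/\ln2$, we have $n\le19/\delta$. Condition 2 gives $|T_i|\le\eta^im$ and $|U_i|\le\eta^i|U_0|$, which bounds the number of calls.

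Phase 1 is the standard exponential weights argument. By Hoeffding's lemma and Condition 1, each round multiplies $\sum_Se^{-\theta yG(x)}$ by at most $e^{-\theta^2/2}$. Hence, on $S$,
$$yG(x)\ge \frac{n\theta}2-\frac{\ln l}\theta\ge\frac{7n\theta}{16}.$$
The coefficients of the $u_i$ sum to at most $n\theta/16$, and those of the $h_i$ to at most $1\le n\theta/8$. So $f$ is a vote, and its source margin is at least $(n\theta/4)/(2n)=\theta/8$.

Claim 2 holds because a sum of an odd number of signs has absolute value at least $1$. For the same reason, there is no violation whenever the algorithm stops in Phase 1.

Put $\Lambda=16/(1-\sqrt\eta)^2$, so that
$$\sum_i\frac{\eta^{i-1}}{A_i}\le\frac{\Lambda}{n\theta}.\tag{2}$$
Each target point $x$ lies in one set $T_{i-1}\setminus T_i$, and then $|u_i(x)|>\gamma$. Suppose the algorithm stops in Phase 2. Given the other coefficients, the event $|f(x)|<\rho$ confines $a_i$ to an interval of length at most $4n\rho/\gamma$. By (2), $\mathbb E\,L_T\le4\Lambda\rho/(\gamma\theta)$. This also gives Claim 3 when $\kappa=1$ or $\rho>1/(2qn)$, because in the latter case $\rho/\delta\ge1/(38q)$.

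Suppose now that Phase 3 is run. For $x$ as above and given the other coefficients, at most one value of $\lfloor a_i\rfloor$ makes $F_0(x)=0$. That value has probability at most $1/A_i$. By (2), $\mathbb E|U_0|\le m\Lambda/(n\theta)$.

Consider a point at which one of $F_0,h_1,h_2,\dots$ is nonzero. Let $i$ be the first such index, with $i=0$ for $F_0$. This term contributes at least $2^{-bi}/q$ in absolute value. The later terms contribute at most
$$\sum_{j=i+1}^k2^{-bj}=\frac{2^{-bi}-2^{-bk}}q.$$
Thus $|f(x)|\ge2^{-bk}/(2qn)\ge\rho$. At most $\eta^k|U_0|$ points remain, and the maximality of $k$ gives $\eta^k=2^{-bk\kappa}\le(2^{b+1}qn\rho)^\kappa$. Therefore
$$\mathbb E\,L_T(f,\rho)\le\Lambda(2^{b+1}q)^\kappa\,\frac\rho\theta\,(n\rho)^{\kappa-1}.$$
Since $n\le19/\delta$ and $\rho\le\delta$ here, Claims 1 and 3 follow. □

### 6.2. A Sharp Inequality for Lazy Signed Sums

Call a random vector $v\in\{-1,0,1\}^N$ *$p$-lazy* if its coordinates are independent, symmetric, and equal to $0$ with probability $2^{-p}$. We write $|v|$ for the number of nonzero coordinates.

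**Theorem 2.** *Let $p\ge1$ and let $v$ be $p$-lazy.*

*(a) If elements $w_1,\dots,w_N$ of an abelian group have $K$ distinct subset sums, then*
$$\Pr\Big[\sum_jv_jw_j=0\Big]\ge K^{-p}.$$

*(b) If $w\in\mathbb R^N$, $\|w\|_1\le1$ and $0<\rho\le1$, then*
$$\Pr\big[|\langle w,v\rangle|<\rho\big]\ge(\rho/4)^p.$$

Equality holds in (a), for every $p$, when all $2^N$ subset sums are distinct. The decision list weights $1,2,\dots,2^{N-1}$ are an example.

The proof rests on a weighted inequality for difference sets. For $A,B\subseteq\{0,1\}^N$, let $r_{A,B}(v)$ be the number of pairs $(z,z')\in A\times B$ with $z-z'=v$.

**Lemma 3.** *Let $0<t\le1$ and $\omega=2-2^{t-1}$. Then*
$$\Phi(A,B):=\sum_{v\in\{-1,0,1\}^N}\omega^{|v|}\,r_{A,B}(v)^t\ \ge\ |A|\,|B|.$$

*Proof.* Let $\|\cdot\|$ be the $\ell_{1/t}$ norm on $\mathbb R^2$. We first show that, for $P,R\ge0$,
$$\|(P,R)\|+(2-2^t)\sqrt{PR}\ \ge\ P+R.\tag{3}$$
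This is clear if $PR=0$. Otherwise, by homogeneity and symmetry, take $P=e^u$ and $R=e^{-u}$ with $u\ge0$. Put
$$\nu=\|(P,R)\|,\qquad \psi(u)=\nu-P-R,\qquad s=(P/\nu)^{1/t}\in[\tfrac12,1).$$
Then $P=\nu s^t$, $R=\nu(1-s)^t$ and $d\nu/du=\nu(2s-1)$. Hence
$$\psi'(u)=\nu\,\big[(2s-1)-\big(s^t-(1-s)^t\big)\big].$$
The function $s^t-(1-s)^t$ has second derivative $t(1-t)[(1-s)^{t-2}-s^{t-2}]\ge0$ on $[\frac12,1)$. It agrees with $2s-1$ at $s=\frac12$ and at $s=1$, so it lies below $2s-1$ in between. Thus $\psi(u)\ge\psi(0)=2^t-2$, which is (3).

We now use induction on $N$, the case $N=0$ being trivial. Split $A$ and $B$ according to the last coordinate into $A_0,A_1,B_0,B_1\subseteq\{0,1\}^{N-1}$. Write $r_{ij}=r_{A_i,B_j}$ and $\pi_{ij}=|A_i||B_j|$. Since $(r_{00}+r_{11})^t=\|(r_{00}^t,r_{11}^t)\|$,
$$\Phi(A,B)=\sum_{v\in\{-1,0,1\}^{N-1}}\omega^{|v|}\,\big\|\big(r_{00}(v)^t,r_{11}(v)^t\big)\big\|+\omega\,\Phi(A_0,B_1)+\omega\,\Phi(A_1,B_0).$$
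The triangle inequality and the induction hypothesis give
$$\Phi(A,B)\ge\|(\pi_{00},\pi_{11})\|+\omega(\pi_{01}+\pi_{10}).$$
We have $\omega\ge1$ and $\pi_{01}\pi_{10}=\pi_{00}\pi_{11}$. So the inequality of arithmetic and geometric means gives
$$(\omega-1)(\pi_{01}+\pi_{10})\ge(2-2^t)\sqrt{\pi_{00}\pi_{11}}.$$
By (3), $\Phi(A,B)\ge\sum_{i,j}\pi_{ij}=|A||B|$. □

**Lemma 4.** *Let $1\le p<2$, let $A_1,\dots,A_K$ partition $\{0,1\}^N$, and let $V=\bigcup_i(A_i-A_i)$. A $p$-lazy vector lies in $V$ with probability at least $K^{-p}$.*

*Proof.* Take $t=2-p$. A coordinate equals $0$ with probability $2^t/4$, and equals each of $\pm1$ with probability $\omega/4$. So a given vector $v$ has probability $4^{-N}\omega^{|v|}(2^{N-|v|})^t$.

Exactly $2^{N-|v|}$ pairs of points of the cube have difference $v$. Hence $\sum_ir_{A_i,A_i}(v)\le2^{N-|v|}$, and this sum vanishes outside $V$. It follows that
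$$4^N\Pr[V]\ \ge\ \sum_v\omega^{|v|}\Big(\sum_ir_{A_i,A_i}(v)\Big)^t\ \ge\ K^{t-1}\sum_i\Phi(A_i,A_i)\ \ge\ K^{t-1}\sum_i|A_i|^2\ \ge\ 4^NK^{t-2}.$$
The last three steps use the concavity of $x^t$, Lemma 3 and the Cauchy–Schwarz inequality. □

*Proof of Theorem 2.* Let $r=\lfloor p\rfloor$ and $p'=p/r\in[1,2)$. Generate $v$ in $r$ stages, starting from the zero vector. At each stage, replace the coordinates that are still zero by a fresh $p'$-lazy vector. The result is $p$-lazy, and $\sum_jv_jw_j$ is the sum of the contributions of the stages.

Condition on the earlier stages, and let $J$ be the set of coordinates that are still zero.

For (a), partition $\{0,1\}^J$ according to the value of $\sum_{j\in J}z_jw_j$. There are at most $K$ parts. By Lemma 4, the current stage contributes $0$ with probability at least $K^{-p'}$. Multiplying over the stages proves (a).

For (b), these subset sums lie in an interval of length $1$. Cover it by $K=\lfloor1/\rho\rfloor+1\le2/\rho$ disjoint half-open intervals of length $\rho$, and partition $\{0,1\}^J$ accordingly. By Lemma 4, the contribution of the stage lies in $(-\rho,\rho)$ with probability at least $K^{-p'}$. By symmetry, with probability at least $K^{-p'}/2$ it lies there and its product with the running total is nonpositive. If this happens at every stage, the running total stays in $(-\rho,\rho)$. This has probability at least $2^{-r}K^{-p}\ge(\rho/4)^p$. □

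### 6.3. Optimality for Abstaining and $b$-bit Hypotheses

To pass from distributions to samples, we use the relative deviation bound of Vapnik and Chervonenkis.

**Proposition 5** (see Anthony & Shawe-Taylor 1993). *Let $P_m$ be the empirical measure of $m$ independent draws from $P$. For a class of sets with growth function $\Pi$ and any $\xi>0$, the probability that some set $A$ of the class satisfies $P(A)-P_m(A)>\xi\sqrt{P(A)}$ is at most $4\Pi(2m)e^{-m\xi^2/4}$.*

For halfspaces and slabs in $\mathbb R^N$, Sauer's lemma gives $\Pi(2m)\le(2m+1)^{2N+2}$. Take $\xi=\sqrt\varepsilon/2$. Except with probability
$$4(2m+1)^{2N+2}e^{-m\varepsilon/16},\tag{4}$$
every halfspace or slab $A$ with $P(A)\ge\varepsilon$ then has $P_m(A)\ge P(A)/2$.

**Theorem 6.** *Let $b\ge1$, $\eta\in(0,1)$ and $\gamma<1/q$. There is $C=C(b,\eta)$ with the following property. For every $l$ and all sufficiently large $m$, some $b$-bit instance has a $(1,\gamma,\eta)$-weak DA learner, and yet every vote $f$ satisfies*
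$$L_T(f,\rho)\ge\tfrac16(\rho/4)^\kappa\qquad\text{whenever}\quad C\Big(\frac{\ln^4m}{m}\Big)^{1/\kappa}\le\rho\le1.$$

*Proof.* Let $N=\lceil4\eta^{-2}\ln^3m\rceil$. The instance space is $(\frac1q\mathbb Z\cap[-1,1])^N$, and $\mathcal H$ consists of the $N$ coordinate functions. The source consists of copies of $\pm(1,\dots,1)$ with labels $\pm1$, so every hypothesis has edge $1$.

Let $p=\kappa+1/\ln m$. Draw the target points independently from the distribution $P$ of
$$x_j=\frac1q\sum_{i=0}^{b-1}2^iv_{j,i}\qquad(1\le j\le N),$$
where $(v_{j,i})$ is $p$-lazy.

A coordinate vanishes only if all its $b$ digits do. This has probability
$$2^{-bp}\le\eta\,2^{-1/\ln m}\le\eta-\frac{\eta}{2\ln m}.$$
By Hoeffding's inequality, a point has more than $\eta N$ zero coordinates with probability at most $m^{-2}$. So, with probability at least $1-1/m$, no target point does. In that case, averaging over $j$ shows that for every $D^T$ some coordinate vanishes with probability at most $\eta$. Since $\gamma<1/q$, this coordinate satisfies Condition 2.

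A vote $f=\langle w,\cdot\rangle$ is a linear form in $(v_{j,i})$ whose coefficients have $\ell_1$ norm $\|w\|_1\le1$. For $\rho\ge4/m$, Theorem 2(b) gives
$$P\{|f|<\rho\}\ge(\rho/4)^p\ge e^{-1}(\rho/4)^\kappa.$$
Apply (4) with $\varepsilon=C'\ln^4m/m$. For large $C'=C'(\eta)$, the failure probability tends to $0$. For large $C$, all the slabs $\{|f|<\rho\}$ in the statement have $P$-measure at least $\varepsilon$. Since $2e<6$, a sample with both properties proves the theorem. □

**Corollary 7.** *Fix $\theta,l,b,\eta$ and $\gamma<1/q$. Over $b$-bit instances with a $(\theta,\gamma,\eta)$-weak DA learner and $m$ target points, the worst-case value of*
$$\sup_{f\text{ consistent}}\ \min_{x\in T}|f(x)|$$
*lies between $c\,m^{-1/\kappa}$ and $C(\ln^4m/m)^{1/\kappa}$ for large $m$.*

*Proof.* For $\rho=c\,m^{-1/\kappa}$ with $c$ small, Theorem 1 bounds the expected number of violations by $1/2$. So there is none with probability at least $1/2$. The other bound is Theorem 6. □

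### 6.4. Optimality for Sign-Valued Hypotheses

The final score of SLDAB combines the signs of the weak hypotheses, so this case is of particular interest. Condition 2 is automatic here, and parity gives a margin of order $\delta$. The next theorem shows that, a constant factor above this scale, no consistent vote improves on the random shift of Phase 2.

**Theorem 8.** *There are absolute constants $\theta_0,c,C>0$ with the following property. For $\theta\le\theta_0$, $l\ge\theta^{-5}$ and $m\ge\delta^{-3}$, some sign-valued instance has a $(\theta,\gamma,\eta)$-weak DA learner for all $\gamma$ and $\eta$, and yet every consistent vote satisfies*
$$L_T(f,\rho)\ge c\rho/\theta\qquad\text{whenever}\quad C\delta\le\rho\le\theta.$$

*Proof.* We take $\theta_0$ small enough throughout, so that $l$ is large. Let $B=256$ and $k=\lfloor1/(400\theta)\rfloor$. Choose a multiple $N=Mk$ of $k$ in $[4/\delta,5/\delta]$. The hypotheses are the coordinates of $\{-1,1\}^N$.

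*Step 1: the source.* Let $P$ be the product distribution whose coordinates have mean $2\theta$. Draw $l$ points from $P$ and label them $+1$. (Replacing any of them by $(-x,-1)$ changes nothing, so the labels can be balanced.)

By Hoeffding's inequality, a point has coordinate average below $\theta$ with probability at most $e^{-N\theta^2/2}\le l^{-2}$. If no source point does, averaging over the coordinates gives Condition 1. Also $N\le5l^{2/5}\ln l$, so (4) is small for sample size $l$ and $\varepsilon=l^{-1/2}$. We may therefore fix a source sample for which Condition 1 holds and every consistent vote $\langle w,\cdot\rangle$ satisfies
$$P\{\langle w,x\rangle\le0\}\le l^{-1/2}.\tag{5}$$

*Step 2: consistent votes are spread out.* Fix a consistent $w$. Let $J$ index its $r$ largest coordinates in absolute value, where $r=\lfloor1/(8B^2\delta)\rfloor\ge1/(16B^2\delta)$. Obtain $P'$ from $P$ by changing the mean of each coordinate $j\in J$ to $2\theta-B\theta\,\mathrm{sgn}(w_j)$. All means have absolute value at most $1/2$. Then
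$$\mathbb E_P\Big(\frac{dP'}{dP}\Big)^2\le\Big(1+\frac{B^2\theta^2}{1-4\theta^2}\Big)^r\le e^{2B^2\theta^2r}\le l^{1/4}.$$
Put $Y=\langle w,x\rangle$. By (5) and the Cauchy–Schwarz inequality, $P'\{Y\le0\}\le l^{-1/8}$.

Let $\mu$ and $\sigma^2\ge\frac34\|w\|_2^2>0$ be the mean and variance of $Y$ under $P'$. A sign with mean $a$ has variance $1-a^2$ and fourth central moment $(1-a^2)(1+3a^2)$. The latter is at most $3(1-a^2)^2$ when $|a|\le1/2$. Hence $\mathbb E(Y-\mu)^4\le3\sigma^4$, and Hölder's inequality gives $\mathbb E|Y-\mu|\ge\sigma/\sqrt3$. Splitting according to the sign of $Y$,
$$\frac{\sigma}{2\sqrt3}\le\mathbb E(\mu-Y)_+\le\max(\mu,0)+\sigma\,l^{-1/16}.$$
So $\mu\ge\sigma/4\ge\|w\|_2/5$. With $s=\sum_jw_j$, this reads
$$2\theta s\ \ge\ B\theta\sum_{j\in J}|w_j|+\tfrac15\|w\|_2.$$
In particular $0<s\le1$. Replacing $w$ by $w/s$ can only increase $|\langle w,x\rangle|$, so it suffices to treat vectors with
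$$\sum_jw_j=1,\qquad\|w\|_2\le10\theta,\qquad\sum_{j\in J}|w_j|\le\frac2B,\qquad\max_{j\notin J}|w_j|\le\frac2{Br}\le32B\delta.\tag{6}$$

*Step 3: the target distribution.* This distribution does not depend on $w$. Split the coordinates into $M$ blocks of size $k$, and make the following independent uniform choices:

- in each block $i$, a special coordinate $j_i$ and a color $c_i\in\{1,2\}$;
- a sign for each coordinate that is not special;
- two times $\tau_1,\tau_2\in\{0,\dots,M\}$.

Set $x_{j_i}=+1$ if $i\le\tau_{c_i}$, and $x_{j_i}=-1$ otherwise. Then
$$\langle w,x\rangle=Z+Y_1(\tau_1)+Y_2(\tau_2),$$
where $Z$ comes from the coordinates that are not special and $Y_a$ from the special coordinates of color $a$. As $\tau$ runs from $0$ to $M$, the walk $Y_a(\tau)$ goes from $-R_a$ to $R_a$, where $R_a=\sum_{i:c_i=a}w_{j_i}$. Call its $i$-th step *heavy* if $j_i\in J$, and *light* otherwise. Light steps have length at most $d=64B\delta$.

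Let $D=1/(2k)$, so that $200\theta\le D\le400\theta$. By (6), $R_1$ and $R_2$ have mean $D$, $Z$ has mean $0$, and all three have variance at most $100\theta^2$. Each therefore deviates from its mean by more than $D/4$ with probability at most $1/25$. The total length of the heavy steps of both walks has mean at most $4/(Bk)=D/32$. It exceeds $D/8$ with probability at most $1/4$.

With probability at least $1/2$, none of these four events occurs. Fix such an outcome of all the choices other than $\tau_1,\tau_2$.

*Step 4: counting near-collisions.* The walks $Z+Y_1$ and $-Y_2$ both cross $[-D/2,D/2]$. Divide this interval into $K=\lceil2D/\rho\rceil$ open windows of equal length $\ell\in[\rho/3,\rho/2]$. Take $C=24\cdot64B$, so that $\ell\ge8d$.

View each step as the segment between consecutive positions. The heavy steps cover more than half of at most $K/4$ windows. In each other window, the light steps of each walk cover length at least $\ell/2$. Light steps that are not contained in the window account for at most $2d\le\ell/4$ of this length. So each walk is inside the window at no fewer than $\ell/(4d)$ times.

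If both walks are in the same window, then $|\langle w,x\rangle|<\rho$. The number of such pairs $(\tau_1,\tau_2)$ is at least
$$\frac{3K}4\Big(\frac{\ell}{4d}\Big)^2\ge\frac{D\rho}{64d^2},$$
out of $(M+1)^2\le16N^2D^2$ pairs. Since $Nd\le320B$,
$$\Pr\big[|\langle w,x\rangle|<\rho\big]\ge\frac{\rho}{2048\,(Nd)^2D}\ge\frac{2c\rho}\theta$$
for an absolute constant $c>0$.

Finally, draw $T$ from this distribution and apply (4) with $\varepsilon=2c\delta$. The failure probability is below $1$, because $N\le5/\delta$, $m\ge\delta^{-3}$ and $\delta$ is small. □

Together, Theorems 1 and 8 show that a labeled margin $\theta$ guarantees an unlabeled margin of order exactly $\theta^2/\ln l$ in this range.

### 6.5. Optimality for Real-Valued Hypotheses

With continuous outputs, two real-valued stumps on a line suffice.

**Proposition 9.** *Let $\theta<1/2$ and $\gamma<1-2\theta$. For every $m$, some instance has a $(\theta,\gamma,\eta)$-weak DA learner for all $\eta$, and yet every consistent vote satisfies*
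$$\min_{x\in T}|f(x)|\le\frac\theta m\qquad\text{and}\qquad L_T(f,\rho)\ge\frac\rho{2\theta}-\frac1m\quad\text{for }\rho\le\theta.$$

*Proof.* On $[-\theta,\theta]$, let $h_\pm(x)=x\pm(1-\theta)$. Both satisfy $|h_\pm|\ge1-2\theta>\gamma$. The source points are $\pm\theta$, with labels $\pm1$. The average of $h_+$ and $h_-$ has margin $\theta$ on both points, which gives Condition 1.

Let $T$ consist of the midpoints of $m$ equal subintervals of $[-\theta,\theta]$. A consistent vote is affine, has slope at most $1$ in absolute value, and vanishes at some $x_0\in(-\theta,\theta)$. Hence $|f(x)|\le|x-x_0|$. Some midpoint is within $\theta/m$ of $x_0$, and at least $\rho m/(2\theta)-1$ midpoints are at distance less than $\rho$ from it. □

Claim 1 of Theorem 1 matches both bounds. For the first, take $\rho=c\theta/m$ as in Corollary 7.

## 7. Role of the Divergence Measure

SLDAB penalizes a hypothesis $h$ by
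$$g(h)=1-\big(1-\widehat{PV}\big)\cdot4\pi(1-\pi).$$
Here $\pi$ is the proportion of target points with $h\ge0$. The empirical perturbed variation $\widehat{PV}$ (Harel & Mannor 2012) is the average proportion of points left out of a maximum matching between nearby source and target outputs. One might hope that this penalty excludes the instances of Theorem 6. It does not.

**Proposition 10.** *Let $\eta<1/2$, $\gamma<1/q$ and $0<\xi\le\frac14\min\{\gamma,1/q-\gamma\}$. For even $m$, the instance of Theorem 6 can be padded so that:*

- *every hypothesis has $g(h)\le2\xi$;*
- *for every $\lambda\in[0,1]$ and every $D^T$, some hypothesis with no source error satisfies (1);*
- *the lower bound on $L_T$ is multiplied by at least $\xi/2$.*

*Proof.* Let $M=\lceil m/(2\xi)\rceil$. Let the source contain $M$ copies of each of $\pm(1,\dots,1)$, and add $M-m/2$ copies of each to the target. Both samples now have size $2M$.

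Matching identical points gives $\widehat{PV}\le m/(2M)\le\xi$. Also $|\pi-\frac12|\le\xi/2$. Thus $g(h)\le\xi+\xi^2\le2\xi$.

It follows that $\lambda g\le\gamma$ and $\gamma+\lambda g<1/q$, so (1) reduces to $D^T\{h=0\}<1/2$. The added points have no zero coordinate. Hence the averaging argument of Theorem 6 still gives a hypothesis with $D^T\{h=0\}\le\eta$.

Finally, the original points form a proportion $m/(2M)\ge\xi/2$ of the target. □

## 8. Discussion about Generalization Guarantees

Habrard et al. (2016, Section 9) consider applying the margin bound of Schapire et al. (1998) on the target. Its first term is the proportion of target points with $yf(x)\le\rho$, which involves the unknown labels. They suggest relating it to their pseudo-margin loss.

Since $yf(x)\le|f(x)|$, that term is at least $L_T(f,\rho)$ for every labeling. On the instances of Proposition 10, it is at least a constant multiple of $\rho^\kappa$ for every vote, whatever the number of rounds. So the weak DA assumption alone cannot drive this term to zero at a fixed margin. Conversely, Theorem 1 gives the optimal control of the part of this term that can be observed without labels.

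The remaining part consists of confident mistakes. Controlling those requires an assumption linking the two labeling functions, and we make no claim about them.

## 9. Conclusion

We have determined the target margins that a weak DA learner guarantees. Sign-valued hypotheses give a margin of order $\theta^2/\ln l$, and real-valued hypotheses give $\theta/m$. Between these cases, $b$-bit hypotheses give the violation exponent $\max\{1,\frac1b\log_2\frac1\eta\}$. When this exponent exceeds $1$, it is attained by breaking ties with a decision list, and Theorem 2 shows that no vote does better.

Three questions remain open. For $b$-bit classes, our bounds match in $\rho$ but not in their dependence on $\theta$ and $l$. Corollary 7 leaves a polylogarithmic gap in $m$. Finally, Theorem 6 assumes $\gamma<1/q$. This is no restriction for abstaining classifiers, but for $b\ge2$ a larger confidence threshold might allow a better exponent.
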